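# Quadratic-Exponential Control of Linear Quantum Stochastic Systems Is Hard Even When the Controller Order Is Free

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical risk-sensitive control of a linear system reduces to two Riccati equations and a controller of the same order as the plant. We show that this picture fails for the quadratic-exponential functional (QEF) of linear quantum stochastic systems with vacuum inputs. For linear time-invariant controllers of arbitrary finite order, measurement-based or coherent, it is NP-hard to decide whether the QEF can be kept finite over long horizons. It is PSPACE-hard to decide whether some controller satisfies the frequency-domain admissibility condition under which the QEF growth rate is minimised. There are plants of order $n$ for which admissible controllers exist, but all have order at least $2^{n^{1/4}}$. These results hold already for stable plants in the filtering setting, with coefficients from a fixed finite set, and they survive a relaxation of the risk sensitivity parameter by an absolute constant factor close to one. We also prove that the frequency-domain rate is convex on an explicit ball of closed-loop transfer functions, and give a one-mode plant for which no finite-order measurement-based controller minimises it at any positive risk sensitivity.

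## 1. Introduction

Risk-sensitive control of classical linear Gaussian systems is a solved problem (Jacobson, 1973; Whittle, 1981; Bensoussan and van Schuppen, 1985). Under standard regularity assumptions, two Riccati equations and a coupling condition decide whether the exponential cost can be kept finite, and they yield an optimal controller whose order equals that of the plant (Glover and Doyle, 1988). Linear quantum systems also admit a Riccati-type solution when the cost is a time-ordered exponential (James, 2004; D'Helon et al., 2006).

The quadratic-exponential functional (QEF) of Vladimirov, Petersen and James (2018) uses the ordinary operator exponential. It is the moment-generating function of the accumulated quadratic cost, and hence bounds the tails of that cost. Vladimirov, Petersen and James (2019, 2021) obtained a frequency-domain formula for its growth rate, with controller synthesis as the intended application. Minimisation of this rate was then posed for measurement-based controllers (Vladimirov, James and Petersen, 2019) and coherent ones (Vladimirov and Petersen, 2023). Both papers derive first-order necessary conditions, and Vladimirov and Petersen (2022) evaluate the rate through an infinite cascade of linear systems. To our knowledge, it has remained open whether either problem has a tractable global solution, and what controller order is required.

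The present paper answers these questions for linear time-invariant controllers of unrestricted finite order.

- Deciding whether the QEF can be kept finite is NP-hard (Theorem 1).
- Deciding whether the frequency-domain problem has any admissible controller is PSPACE-hard. The least order of such a controller can be $2^{n^{1/4}}$ or more for a plant of order $n$. The same holds for the QEF with a gradually switched penalty (Theorem 2).
- The frequency-domain rate is convex on an explicit ball of closed-loop transfer functions (Proposition 1). Nevertheless, for a one-mode plant, no finite-order measurement-based controller minimises it (Theorem 3).

The first two results hold with a constant, although very small, gap in the risk sensitivity parameter.

The cause of hardness is visible in the frequency-domain formula. Classically, the spectral density $\Phi$ must satisfy $\theta\Phi\prec I$, a convex constraint on the closed-loop system. In the quantum case the constraint is $\Phi\prec H\coth(\theta H)$, where $H$ is the spectral function of the commutators. A controller can therefore gain admissibility by creating commutators. We use this to force a lower bound on its gain, which then has to encode a satisfying assignment of a Boolean formula. As the frequency varies, this assignment must move through the set of solutions, and a long route requires a high order.

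Familiar hardness results in linear control, such as those for static output feedback (Löfberg, 2026; Ahmadi et al., 2026), restrict the order or structure of the controller. No such restriction is made here. We use the connectivity problems of Hearn and Demaine (2005) and Gopalan et al. (2009). Encoding independent sets by isotropic subspaces has a precedent in Bei et al. (2021), and the use of a spectral gap to control almost commuting matrices is borrowed from quantum expanders (Harrow, 2008).

The paper is organised as follows. Section 2 describes the plants and controllers, and Section 3 the cost. Section 4 encodes Boolean formulas by matrices, and Section 5 realises these matrices in a quantum plant. Section 6 proves the complexity results. Section 7 treats weak risk sensitivity and the one-mode example. Section 8 concludes.

## 2. Quantum plants and linear controllers

Let $W$ be a quantum Wiener process in the vacuum state, with $[dW,dW^T]=2iJ\,dt$. Here $J$ acts on each conjugate pair of channels as $\mathbf J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$. The plant is an open quantum harmonic oscillator with $n$ variables, $[X,X^T]=2i\Theta$, $\det\Theta\ne0$, and

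$$dX=AX\,dt+B\,dW,\qquad dY=CX\,dt+D\,dW,\qquad Z=SX+KU. \tag{1}$$

The output $Y$ consists of the position quadratures $Y_1$ and momentum quadratures $Y_2$ of the accessible fields, so that $DJD^T=\mathbf J\otimes I$. The process $U$ is the controller output, and $Z$ is penalised by the cost. The matrix $A$ is Hurwitz, and the physical realizability conditions hold:

$$A\Theta+\Theta A^T+BJB^T=0,\qquad \Theta C^T+BJD^T=0. \tag{2}$$

There is no actuator term in (1). This is the filtering case of the two control problems cited above, so our lower bounds apply to those problems as well.

A *controller of order* $\nu$ is a system

$$d\xi=a\xi\,dt+e\,dY+b\,d\omega,\qquad U=c\xi, \tag{3}$$

with real coefficients and a Hurwitz matrix $a$ of order $\nu$. Here $\omega$ is an independent vacuum field with commutation matrix $J_2$. The controller is *measurement-based* if it is driven by $Y_1$ alone. It is *coherent* if it is itself an oscillator with output field $U\,dt+D_2\,d\omega$, that is, if

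$$a\Theta_2+\Theta_2a^T+e(\mathbf J\otimes I)e^T+bJ_2b^T=0,\qquad \Theta_2c^T+bJ_2D_2^T=0 \tag{4}$$

for a nonsingular antisymmetric $\Theta_2$.

The negative statements in Section 6 cover all controllers (3). The positive ones produce measurement-based controllers, which have coherent versions when $\dim U$ is even (compare James, Nurdin and Petersen, 2008). Indeed, take a minimal realisation $(a_0,e_0,c_0)$, let $\Gamma\succ0$ solve $a_0\Gamma+\Gamma a_0^T+e_0e_0^T=0$, and put

$$\Theta_2=\mathbf J\otimes\Gamma,\quad c=[c_0\ \ 0],\quad e=I_2\otimes e_0,\quad D_2=I,\quad b=\Theta_2c^TJ_2,\quad a=I_2\otimes a_0+\tfrac12bc.$$

Then (4) holds. The upper half of $b$ vanishes and $a$ is block lower triangular, so $a$ is Hurwitz and $U$ is unchanged.

## 3. The QEF and admissible controllers

The closed-loop system is taken in its invariant Gaussian state. Let $F(s)$ be the transfer function from the increments of all input fields to $Z$, and let $J$ now refer to all these fields. At $s=i\lambda$, define the Hermitian matrices

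$$\Phi(\lambda)=FF^*,\qquad H(\lambda)=iFJF^*.$$

In the notation of Vladimirov, Petersen and James (2019), $H=i\Psi$. For $\theta>0$, put

$$\Xi_{\theta,T}=\mathbf E\exp\Big(\frac\theta2\int_0^T\chi(t/T)^2Z(t)^TZ(t)\,dt\Big). \tag{5}$$

The *standard QEF* has $\chi\equiv1$. A *tapered QEF* has a Lipschitz function $\chi:[0,1]\to[0,1]$ which vanishes at both ends and equals one on some interval.

The frequency-domain rate is

$$\Upsilon(\theta)=-\frac1{4\pi}\int_{\mathbb R}\ln\det D_\theta(\lambda)\,d\lambda,\qquad D_\theta=\cosh(\theta H)-\Phi H^{-1}\sinh(\theta H), \tag{6}$$

extended by continuity to singular $H$. It is minimised subject to $\theta\sup_\lambda\lambda_{\max}(\Phi\operatorname{tanc}(\theta\Psi))<1$, where $\operatorname{tanc}z=\tan z/z$. Put $\varphi_\theta(x)=x\coth(\theta x)$, with $\varphi_\theta(0)=1/\theta$. Since $F$ is strictly proper, this constraint is equivalent to

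$$\Phi(\lambda)\prec\varphi_\theta(H(\lambda))\quad\text{for all }\lambda\in\mathbb R. \tag{7}$$

A controller satisfying (7) is called *$\theta$-admissible*. The function $\varphi_\theta$ is nonincreasing in $\theta$, and

$$\varphi_\theta(x)^2\le\theta^{-2}+x^2,\qquad \varphi_\theta(x)=\theta^{-1}+\tfrac13\theta x^2+O(x^4), \tag{8}$$

the second relation holding uniformly for $\frac12\le\theta\le2$.

We do not use any implication from (7) to the finiteness of (5). Finite-horizon statements are proved directly from the next lemma. Let $\mathcal P,\mathcal H$ be the operators on $L^2[0,T]$ obtained from the Fourier multipliers $\Phi,H$ by multiplying on both sides by $\chi(t/T)$, extended by zero. Note that $\operatorname{Tr}\mathcal P\le T\,\mathbf E(Z^TZ)$.

**Lemma 1.** *For a standard or tapered QEF:*

*(a) If $\varphi_\theta(\mathcal H)-\mathcal P\succeq\mu I$ with $\mu>0$, then $\ln\Xi_{\theta,T}\le\operatorname{Tr}\mathcal P/(2\mu)$.*

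*(b) If $\Xi_{\theta,T}<\infty$ for arbitrarily large $T$, then $\Phi(\lambda)\preceq\varphi_\theta(H(\lambda))$ for all $\lambda$.*

**Proof.** We follow Vladimirov, Petersen and James (2021, Sections 4–7), allowing $\mathcal H$ to have a kernel. The compact real skew-adjoint operator $-i\mathcal H$ splits $L^2[0,T]$ into invariant planes and lines in its kernel. The integral in (5) is the sum of squares of the coordinates of $\chi Z$ in a corresponding real orthonormal basis. Terms from different planes or lines commute.

The coordinates in a plane satisfy $[z_1,z_2]=2i\omega$, where $\pm\omega$ are eigenvalues of $\mathcal H$. Appendix A of the cited paper gives

$$e^{\theta(z_1^2+z_2^2)/2}=\frac1{\cosh(\theta\omega)}\,\mathbf M\exp\frac{g_1z_1+g_2z_2}{\sqrt{\varphi_\theta(\omega)}},$$

where $\mathbf M$ averages over independent standard normal $g_1,g_2$. For a line, the same identity holds with one coordinate and $\omega=0$.

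Keep finitely many planes and lines, and let $\mathcal P',\mathcal H'$ be the compressions to their span. As long as $\mathcal P'\prec\varphi_\theta(\mathcal H')$, Gaussian integration gives the truncated QEF as

$$\Xi'=\big(\det\cosh(\theta\mathcal H')\,\det(I-\varphi_\theta(\mathcal H')^{-1}\mathcal P')\big)^{-1/2}.$$

This diverges as $\theta$ increases to the first value at which the inequality fails, so $\Xi'=\infty$ from there on. By monotone convergence, $\Xi_{\theta,T}=\sup\Xi'$.

The inequality $-\ln(1-x)\le x/(1-x)$ yields $2\ln\Xi'\le\operatorname{Tr}\big(\mathcal P'(\varphi_\theta(\mathcal H')-\mathcal P')^{-1}\big)$, which proves (a).

Finiteness of $\Xi_{\theta,T}$ implies $\mathcal P\preceq\varphi_\theta(\mathcal H)$. Test this on $f(t)=T^{-1/2}e^{i\lambda t}x$, cut off to an interval of length proportional to $T$ on which $\chi(t/T)=1$. For every vector $x$, both $\mathcal Pf-\Phi(\lambda)f$ and $\mathcal Hf-H(\lambda)f$ tend to zero in norm as $T\to\infty$. The latter property extends to polynomials in $\mathcal H$, and then to $\varphi_\theta(\mathcal H)$ by uniform approximation. This proves (b). ∎

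## 4. Boolean formulas and isotropic frames

In Sections 4–6, $\delta>0$ is a sufficiently small rational absolute constant. The symbol $O(x)$ denotes a quantity whose operator norm is at most an absolute constant times $x$. Such constants do not depend on $\delta$, the formula, the controller, the frequency or the horizon. The Frobenius norm is $\|\cdot\|_{\rm F}$.

A *sparse formula* is a conjunction of clauses, each having at most three literals on distinct variables, with every variable in at most four clauses. Two satisfying assignments are *connected* if single-variable flips lead from one to the other through satisfying assignments. We use two known facts.

- Satisfiability of sparse formulas is NP-complete (Tovey, 1984).
- Deciding whether two given satisfying assignments of a sparse formula are connected is PSPACE-hard.

The second fact restates the configuration-to-configuration problem for simple AND/OR constraint graphs (Hearn and Demaine, 2005, Corollary 6 and Theorem 12 of the arXiv version). Each edge orientation is a variable, an OR vertex gives one three-literal clause, and an AND vertex gives two two-literal clauses.

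Given a sparse formula, introduce a *cell* for each variable and each clause, numbered $1,\dots,\ell$. Each cell has four *slots*. Two slots of a variable cell are labelled by the variable and its negation. The slots of a clause cell are labelled by its literals. All remaining slots are unused. A clause slot *conflicts* with the variable slot carrying the opposite literal.

A *selection* is a choice of one used slot per cell with no conflicts. Its variable slots form a satisfying assignment, and every satisfying assignment arises in this way.

Two cells contain at most one conflicting pair. Define $N_{jl}=\mathbf e_\alpha\mathbf e_\beta^T\in\mathbb R^{4\times4}$ if slot $\alpha$ of cell $j$ conflicts with slot $\beta$ of cell $l$, and $N_{jl}=0$ for other $j\ne l$. Let $N_{jj}$ be the diagonal projection onto the unused slots.

To distinguish the cells by a bounded number of matrices, we use the group $SL_3(\mathbb Z)$. Let $\mathcal S$ consist of the identity and the twelve elementary matrices with one off-diagonal entry $\pm1$. By Kazhdan's property (T) (Bekka et al., 2008), the distance from any vector $x$ in a unitary representation to the invariant vectors is $O(\max_{g\in\mathcal S}\|gx-x\|)$.

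Choose primes $\mathfrak p_1<\dots<\mathfrak p_\ell\le2\mathfrak p_1$ with $\mathfrak p_1=O(\ell\ln 2\ell)$. The group acts doubly transitively on the $d_j=\mathfrak p_j^2+\mathfrak p_j+1$ points of the projective plane over $\mathbb F_{\mathfrak p_j}$. Hence it acts irreducibly on the zero-sum vectors in $\mathbb C^{d_j}$. Note that $7\le d_1\le d_j\le4d_1$.

Put $k=\sum_jd_j$ and introduce the following matrices of order $k$, acting on $\bigoplus_j\mathbb C^{d_j}$:

- $\pi(g)$ is the direct sum of the permutation representations;
- $\Pi_j$ is the projection onto the zero-sum vectors in the $j$th summand;
- $T_{jl}$ has ones on the main diagonal of its $(j,l)$ block and zeros elsewhere.

Let $\mathbf i,\mathbf j,\mathbf k$ be the real antisymmetric matrices of left multiplication by the quaternion units on $\mathbb R^4$. Let $M_1,\dots,M_{40}$ be the matrices

$$M_1=\sum_{j,l}N_{jl}\otimes T_{jl},\qquad \tau\otimes\pi(g)\quad(\tau\in\{\mathbf i,\mathbf j,\mathbf k\},\ g\in\mathcal S).$$

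Their norms are at most 5. We omit identity factors in Kronecker products when no confusion can arise.

A matrix $V\in\mathbb C^{4k\times k}$ is an *exact frame* if

$$V^*V=I,\qquad V^*M_\alpha V=0\quad(\alpha=1,\dots,40).$$

It is an *approximate frame* if these equalities hold up to $O(\delta)$. The *weight* of slot $\alpha$ in cell $j$ is $\|(\mathbf e_\alpha^T\otimes\Pi_j)V\|_{\rm F}^2/(d_j-1)$. A slot is *active* if its weight exceeds $1/5$.

**Lemma 2.**

*(a) For an approximate frame, every cell has an active slot, and any choice of one active slot per cell is a selection.*

*(b) Each selection $\sigma$ determines an exact frame $V_\sigma$ with entries $0,1$. If the assignments of $\sigma,\sigma'$ are connected, then a continuous path of real exact frames joins $V_\sigma$ to $V_{\sigma'}$.*

*(c) If $V$ is an approximate frame and $(I-V_\sigma V_\sigma^T)V=O(\delta)$, then its active slots are exactly those of $\sigma$.*

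**Proof.** (a) Put $P=VV^*$. The square matrix $[V\ \ \mathbf iV\ \ \mathbf jV\ \ \mathbf kV]$ is an isometry up to $O(\delta)$. Therefore

$$P+\sum_\tau\tau P\tau^T=I+O(\delta). \tag{9}$$

Since $V^*\tau^T\pi(g)V=O(\delta)$, it follows that $(I-P)\pi(g)P=O(\delta)$ for $g\in\mathcal S$. Applying this also to $g^{-1}$ and taking adjoints gives $[\pi(g),P]=O(\delta)$.

Let $\varrho_j\succeq0$ be the $4\times4$ partial trace of $\Pi_jP\Pi_j/(d_j-1)$. Its diagonal entries are the weights. By (9), $\operatorname{Tr}\varrho_j=1+O(\delta)$, so cell $j$ has an active slot.

Conjugation by $\pi(g)$, $g\in\mathcal S$, moves $P\Pi_j$ by $O(\delta\sqrt{d_1})$ in Frobenius norm. By property (T), $P\Pi_j$ is within $O(\delta\sqrt{d_1})$ of its average over the finite group $\pi(SL_3(\mathbb Z))$. The nontrivial irreducible components of $\pi$ have distinct dimensions $d_j-1>1$. By Schur's lemma, the average is $\varrho_j\otimes\Pi_j$. Thus

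$$\|P\Pi_j-\varrho_j\otimes\Pi_j\|_{\rm F}=O(\delta\sqrt{d_1}).$$

The matrix $\Pi_jPM_1P\Pi_l$ has operator norm $O(\delta)$ and rank $O(d_1)$. Consequently

$$\|\varrho_jN_{jl}\varrho_l\otimes\Pi_jT_{jl}\Pi_l\|_{\rm F}=O(\delta\sqrt{d_1}).$$

Now $\Pi_jT_{jl}\Pi_l$ differs from $T_{jl}$ by a matrix of rank at most two, so its squared Frobenius norm is at least $d_1-2$. Hence $\varrho_jN_{jl}\varrho_l=O(\delta)$. For $j\ne l$, this bounds the product of the weights of conflicting slots by $O(\delta)$. For $j=l$, it bounds the squared weight of an unused slot by $O(\delta)$. This proves (a).

(b) Let $z_j\in\mathbb R^4$ be unit vectors with $z_j^TN_{jl}z_l=0$ for all $j,l$. Then $\sum_jz_j\otimes T_{jj}$ is an exact frame, because $z_j^T\tau z_j=0$. Define $V_\sigma$ by taking the selected basis vectors as the $z_j$. If two selections differ in one cell, rotating that $z_j$ between the two basis vectors joins their frames.

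Selections with the same assignment are joined by changing clause cells one at a time. If two satisfying assignments differ in one variable, every clause has a literal true under both. These assignments therefore have selections which differ in one cell.

(c) Slots outside $\sigma$ have weight $O(\delta^2)$, and (a) applies. ∎

## 5. A family of quantum plants

Let $R$ be the real symmetric matrix with $42\times42$ blocks of order $4k$ whose only nonzero blocks, apart from their transposes, are

$$R_{41,\alpha}=M_\alpha\quad(\alpha\le40),\qquad R_{42,\alpha}=I\quad(\alpha\le41).$$

Put $k_\alpha=k$ for $\alpha\le41$ and $k_{42}=3k$. Define

$$\mathcal R=R\otimes I_2,\quad \Lambda_1=\operatorname{diag}(\alpha I_{k_\alpha})\otimes\mathbf J,\quad \Lambda_2=-\operatorname{diag}(\alpha I_{4k})\otimes\mathbf J,\quad\Lambda=\operatorname{diag}(\Lambda_1,\Lambda_2).$$

The orders of $\Lambda_1,\Lambda_2$ are $r_1=88k$ and $r_2=336k$. For a real exact frame $V$, the matrix

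$$\mathsf Q[V]=\operatorname{diag}(V,\dots,V,[\mathbf iV\ \ \mathbf jV\ \ \mathbf kV])\otimes I_2,$$

with 41 copies of $V$, satisfies

$$\mathsf Q^T\mathsf Q=I,\qquad \mathsf Q^T\mathcal R\mathsf Q=0,\qquad \mathsf Q\Lambda_1+\Lambda_2\mathsf Q=0. \tag{10}$$

Put $\epsilon=\delta^4$. The plant has five groups of position-momentum pairs $(q_\gamma,p_\gamma)$, of sizes $r_1,r_1,r_1+r_2,r_2,r_2$, driven by fields $(u_\gamma,v_\gamma)$:

$$\begin{aligned}dq_\gamma&=(-\kappa_\gamma q_\gamma+\lambda_\gamma p_\gamma)dt+\sqrt{\kappa_\gamma}\,du_\gamma,\\ dp_\gamma&=(-\kappa_\gamma p_\gamma-\lambda_\gamma q_\gamma)dt+\sqrt{\kappa_\gamma}\,dv_\gamma+\tfrac12\mathbf 1_{\gamma=2}\,dY_1,\\ dY_1&=du_1-2q_1dt,\qquad dY_2=dv_1+(q_2-2p_1)dt.\end{aligned} \tag{11}$$

Here $\kappa_\gamma=1$ and $\lambda_\gamma=0$ for $\gamma\le3$, while $\kappa_4=\kappa_5=\epsilon^4$, $\lambda_4=0$ and $\lambda_5=\epsilon^2$.

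The plant is stable, and (2) holds with $\Theta=J/2$. Each uncoupled oscillator preserves its commutation relations. The remaining checks, for the pairs $(q_1,Y_2)$, $(p_1,Y_1)$, $(p_2,Y_2)$ and $(p_2,p_1)$, all reduce to $[du,dv]=2[q,p]\,dt$.

Groups 4 and 5 are optional and will be called *markers*. When present, they are specified by two selections $\sigma_4,\sigma_5$ through the diagonal projections $P_\gamma=\mathsf Q[V_{\sigma_\gamma}]\mathsf Q[V_{\sigma_\gamma}]^T$.

Partition the identity of order $r_1+r_2$ into block columns $[E_1\ \ E_2]$, and put

$$\begin{gathered}L=-\tfrac13\Lambda^2-\delta^3I+\tfrac1{27}\operatorname{diag}\big(4I,\,-23(I+\delta^2\mathcal R)\big),\\ S_0=\operatorname{diag}(\tfrac13I_{r_1},I_{r_2}),\qquad S_1=\tfrac12S_0^{-1}\big(L+\tfrac14\Lambda^2S_0^{-2}\big).\end{gathered}$$

The penalised process is

$$Z=\tfrac23E_1(p_1+q_2)+(S_0+\epsilon^2S_1)q_3-\tfrac\epsilon2\Lambda S_0^{-1}p_3+E_2\Big(U+\tfrac{\epsilon^3}2\sum_{\gamma=4,5}(I-P_\gamma)q_\gamma\Big). \tag{12}$$

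The plant can be written down in polynomial time, its coefficients belong to a fixed finite set of rationals, and

$$n=O(k)=O(\ell^3\ln^22\ell). \tag{13}$$

We now compute its spectral functions. Let $G_1,G_2,G_3$ be the transfer functions of a controller (3) from the increments of $Y_1,Y_2,\omega$ to $U$. At $s=i\lambda$, put

$$Q=(s-1)G_1/\epsilon,\qquad \tilde\Phi=(1+\lambda^2)\Phi,\qquad\tilde H=(1+\lambda^2)H.$$

By (11), $(s+1)\dot Y_1=(s-1)\dot u_1$ and $(s+1)\dot Y_2=(s-1)\dot v_1+\dot u_2$. Let $F_\star$ be $s+1$ times the transfer function to the expression multiplying $E_2$ in (12). Then $F_\star F_\star^*=\epsilon^2(QQ^*+\Delta)$, where

$$\Delta=\frac{(2+\lambda^2)G_2G_2^*+(1+\lambda^2)G_3G_3^*}{\epsilon^2}+\frac14\sum_{\gamma=4,5}m_\gamma(I-P_\gamma),\qquad m_\gamma=\frac{1+\lambda^2}2\sum_\pm\frac{\epsilon^8}{\epsilon^8+(\lambda\pm\lambda_\gamma)^2}.$$

These functions satisfy

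$$m_\gamma(\lambda_\gamma)\ge\tfrac12,\qquad m_\gamma\le1+O(\epsilon^4),\qquad m_\gamma=O(\epsilon^4)\ \text{ if }\big||\lambda|-\lambda_\gamma\big|\ge\epsilon^2/3. \tag{14}$$

Adding the contributions of the input channels gives

$$\begin{aligned}\tilde\Phi&=I+\epsilon^2L+\begin{bmatrix}0&\frac23\bar sG_2^*\\ \frac23sG_2&F_\star F_\star^*\end{bmatrix}+O(\epsilon^4),\\ -i\tilde H&=\epsilon\Lambda+\begin{bmatrix}0&-\frac23\epsilon Q^*\\ \frac23\epsilon Q&F_\star JF_\star^*\end{bmatrix}+O(\epsilon^3).\end{aligned} \tag{15}$$

Both remainders are constant block diagonal matrices. The factor $s=(s-1)+1$ in front of $G_2$ arises from a cancellation between $v_1$ and $u_2$. It makes $Y_2$ useless at low frequencies, which is the purpose of group 2.

Whenever $\|F_\star\|=O(\epsilon)$ and $sG_2=O(\epsilon^3)$, we have $\tilde H=O(\epsilon)$, and (15) yields

$$I+\tfrac13\tilde H^2-\tilde\Phi=\epsilon^2(\mathcal M+\delta^3I)+O(\epsilon^3), \tag{16}$$

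where

$$\mathcal M=\frac1{27}\begin{bmatrix}4(Q^*Q-I)&-6\Sigma^*\\-6\Sigma&23(I+\delta^2\mathcal R-QQ^*)-27\Delta\end{bmatrix},\qquad\Sigma=Q\Lambda_1+\Lambda_2Q.$$

Partition $Q$ into blocks $Q_{\alpha\beta}$ of size $8k\times2k_\beta$. Let $y=(1,i)^T/\sqrt2$, so that $\mathbf Jy=iy$, and define

$$V_\alpha=(I\otimes y)^*Q_{\alpha\alpha}(I\otimes y),\qquad V(\lambda)=V_{41}.$$

**Lemma 3.** *Suppose a controller (3) satisfies $\Phi(\lambda)\preceq\varphi_1(H(\lambda))$ at some $|\lambda|\le\epsilon^2$. Then $V(\lambda)$ is an approximate frame. If the markers are present and $\lambda=\lambda_\gamma$ with $\gamma\in\{4,5\}$, then its active slots are those of $\sigma_\gamma$.*

**Proof.** The hypothesis reads $\tilde\Phi\preceq\varphi_{\theta'}(\tilde H)$, where $1/\theta'=1+\lambda^2\le1+\epsilon^4$.

We first exclude large gains. Let $\rho=\|F_\star\|^2$ and $x=E_2x'$, where $x'$ is a unit eigenvector of $F_\star F_\star^*$ with eigenvalue $\rho$. By (15),

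$$x^*\tilde\Phi x=1+\rho+O(\epsilon^2),\qquad|\tilde Hx|^2\le\tfrac49\rho+(\rho+O(\epsilon))^2.$$

The first relation in (8) gives $(x^*\tilde\Phi x)^2\le(1+\epsilon^4)^2+|\tilde Hx|^2$. The terms $\rho^2$ cancel, leaving $\frac{14}9\rho\le O(\epsilon)\rho+O(\epsilon^2)$. Thus $\rho=O(\epsilon^2)$.

It follows that $Q,\Delta=O(1)$ and $sG_2=O(\epsilon^3)$, so (16) applies. Since $\varphi_{\theta'}(\tilde H)=I+\frac13\tilde H^2+O(\epsilon^4)$, we obtain $\mathcal M\succeq-O(\delta^3)$. Its diagonal blocks give

$$Q^*Q\succeq I-O(\delta^3),\qquad QQ^*+\Delta\preceq I+\delta^2\mathcal R+O(\delta^3). \tag{17}$$

Hence $Q^*Q=I+O(\delta^2)$. The Cauchy–Schwarz inequality for the positive semi-definite matrix $\mathcal M+O(\delta^3)I$ now gives $\Sigma=O(\delta)$.

Multiply the second inequality in (17) by $Q^*$ on the left and $Q$ on the right. Since $(Q^*Q)^2-Q^*Q\succeq Q^*Q-I\succeq-O(\delta^3)$, the result is $Q^*\Delta Q\preceq\delta^2Q^*\mathcal RQ+O(\delta^3)$. Therefore

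$$Q^*\mathcal RQ\succeq-O(\delta),\qquad Q^*\Delta Q=O(\delta^2). \tag{18}$$

The $(\alpha,\beta)$ block of $\Sigma(I\otimes y)$ is $(I\otimes(i\beta I_2-\alpha\mathbf J))Q_{\alpha\beta}(I\otimes y)$. The matrix $i\beta I_2-\alpha\mathbf J$ has eigenvalue $i(\beta-\alpha)$ on $y$ and $i(\beta+\alpha)$ on $\bar y$. Hence

$$Q(I\otimes y)=\hat V\otimes y+O(\delta),\qquad\hat V=\operatorname{diag}(V_1,\dots,V_{42}).$$

It follows that $V_\alpha^*V_\alpha=I+O(\delta)$ and $\hat V^*R\hat V\succeq-O(\delta)$. The last matrix has zero diagonal blocks, so all its blocks are $O(\delta)$, again by the Cauchy–Schwarz inequality. In particular,

$$V_{42}^*V_\alpha=O(\delta)\quad(\alpha\le41),\qquad V_{41}^*M_\alpha V_\alpha=O(\delta)\quad(\alpha\le40).$$

For $\alpha\le41$, the square matrix $[V_\alpha\ \ V_{42}]$ is thus unitary up to $O(\delta)$. Hence $V_\alpha V_\alpha^*=I-V_{42}V_{42}^*+O(\delta)$ is independent of $\alpha$ up to $O(\delta)$. Consequently $V_{41}=V_\alpha V_\alpha^*V_{41}+O(\delta)$, and $V_{41}^*M_\alpha V_{41}=O(\delta)$ for $\alpha\le40$. So $V(\lambda)$ is an approximate frame.

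At $\lambda=\lambda_\gamma$, (14) gives $\Delta\succeq\frac18(I-P_\gamma)$. Then (18) implies $(I-P_\gamma)Q=O(\delta)$, and Lemma 2(c) applies. ∎

For the converse, put

$$\mu=\tfrac12\epsilon^2\delta^3,\qquad\theta_1=1+\epsilon^3.$$

**Lemma 4.** *Suppose a measurement-based controller has the following property at every frequency. There are a real exact frame $V$ and a complex number $z$, $|z|=1$, such that*

$$Q=z\,\mathsf Q[V]+O(\epsilon),\qquad\Delta\preceq\tfrac14(I-P)+O(\epsilon),\qquad P=\mathsf Q[V]\mathsf Q[V]^T.$$

*Then the controller is $\theta_1$-admissible, and at all frequencies*

$$H=O(\epsilon),\qquad\Phi\preceq(1-\mu)I+\tfrac13H^2. \tag{19}$$

**Proof.** Since $G_2=0$, (16) applies at all frequencies. By (10),

$$\mathcal M\succeq\operatorname{diag}\big(0,\ \tfrac12(I-P)+\tfrac{23}{27}\delta^2\mathcal R\big)-O(\epsilon).$$

For a unit vector $x$, put $t=|(I-P)x|$. Since $P\mathcal RP=0$, the quadratic form of the lower block at $x$ is at least $\frac12t^2-O(\delta^2)t\ge-O(\delta^4)$. Thus $\mathcal M\succeq-O(\epsilon)$, and $\tilde\Phi\preceq(1-\mu)I+\frac13\tilde H^2$.

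Dividing by $1+\lambda^2$ gives (19), because

$$(1-\mu)I+\tfrac13H^2-\frac{(1-\mu)I+\frac13\tilde H^2}{1+\lambda^2}=\frac{\lambda^2}{1+\lambda^2}\Big((1-\mu)I-\frac{\tilde H^2}{3(1+\lambda^2)}\Big)\succeq0.$$

Finally, $\varphi_{\theta_1}(H)=I+\frac13H^2+O(\epsilon^3)$ by (8), and $\epsilon^3=2\delta\mu$. This gives (7). ∎

## 6. Complexity of synthesis and controller order

Both theorems below concern stable plants (1), (2) whose coefficients belong to a fixed finite set of rationals. They use the absolute constant $\theta_1>1$ and the following negative alternative.

**(N)** *No controller (3), of any order, is $1$-admissible. For every controller, the standard QEF and every tapered QEF satisfy $\Xi_{1,T}=\infty$ for all sufficiently large $T$.*

**Theorem 1.** *It is NP-hard to distinguish (N) from the following case. There is a measurement-based controller of order at most $n$, and also a coherent controller, which is $\theta_1$-admissible and whose standard QEF satisfies $\sup_{T>0}T^{-1}\ln\Xi_{\theta_1,T}<\infty$.*

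**Proof.** Given a sparse formula, take the plant (11), (12) without markers. If (N) fails, then (7) or Lemma 1(b) gives a controller with $\Phi(0)\preceq\varphi_1(H(0))$. By Lemmas 3 and 2(a), the formula is satisfiable.

Conversely, let $\sigma$ be a selection, and use the measurement-based controller

$$G_1(s)=-\frac{\epsilon\,\mathsf Q[V_\sigma]}{s+1},\qquad\text{so that}\quad Q=\zeta\,\mathsf Q[V_\sigma],\quad\zeta=\frac{1-s}{1+s}.$$

Its order is $r_1$ and $\Delta=0$, so Lemma 4 applies. It remains to bound the standard QEF. By (15),

$$\Phi(\lambda)=\frac{\Phi(0)}{1+\lambda^2},\qquad\Phi(0)\succeq\tfrac12I,\qquad H(\lambda)-H(0)=O\Big(\frac{\epsilon|\lambda|}{\sqrt{1+\lambda^2}}\Big).$$

Take a unit vector $f\in L^2[0,T]$, extend it by zero, and put $\eta^2=\frac1{2\pi}\int\frac{\lambda^2}{1+\lambda^2}|\hat f(\lambda)|^2d\lambda$. Plancherel's identity gives

$$\langle f,\mathcal Pf\rangle\le\langle f,\Phi(0)f\rangle-\tfrac12\eta^2,\qquad\|\mathcal Hf-H(0)f\|=O(\epsilon)\eta.$$

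Using (19) at $\lambda=0$, we obtain

$$\langle f,(I+\tfrac13\mathcal H^2-\mathcal P)f\rangle\ge\mu+\tfrac12\eta^2-O(\epsilon^2)\eta\ge\mu-O(\epsilon^4).$$

Since $\mathcal H=O(\epsilon)$, (8) gives $\varphi_{\theta_1}(\mathcal H)-\mathcal P\succeq\frac12\mu I$ for every $T$. Lemma 1(a) yields the required bound. Section 2 provides a coherent controller with the same output. ∎

**Theorem 2.** *Consider the following case.*

**(Y)** *There is a measurement-based controller, and also a coherent controller, which is $\theta_1$-admissible and for which every tapered QEF satisfies $\limsup_{T\to\infty}T^{-1}\ln\Xi_{\theta_1,T}<\infty$.*

*(a) It is PSPACE-hard to distinguish (Y) from (N).*

*(b) For infinitely many $n$, there is a plant of order $n$ satisfying (Y) for which every $1$-admissible controller has order at least $2^{n^{1/4}}$. The same bound holds for every controller whose standard or tapered QEF at $\theta=1$ is finite for arbitrarily large $T$.*

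**Proof.** Take a sparse formula and two satisfying assignments. Extend these to selections $\sigma_4,\sigma_5$, and use the plant with markers.

*A controller gives a path.* Suppose a controller of order $\nu$ satisfies $\Phi\preceq\varphi_1(H)$ at all frequencies. By Lemma 3, $V(\lambda)$ is an approximate frame throughout $[0,\epsilon^2]$. Its active slots at the two endpoints are those of $\sigma_4$ and $\sigma_5$.

Each of the $4\ell$ weights is a real polynomial in $\lambda$, of degree at most $2\nu$, divided by $|\det(i\lambda I-a)|^2$. It is therefore either identically $1/5$ or equal to $1/5$ at no more than $2\nu$ points. These points split $[0,\epsilon^2]$ into at most $8\ell\nu+1$ intervals.

In the interior of each interval, the set of active slots is constant. It contains the active sets at both ends of the interval, since activity is an open condition. By Lemma 2(a), the assignments obtained from it form a subcube of satisfying assignments. Consecutive subcubes intersect. Hence the two given assignments are connected by at most

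$$\ell(8\ell\nu+1) \tag{20}$$

flips. By Lemma 1(b), (N) holds if they are not connected.

*A path gives a controller.* Suppose they are connected. Lemma 2(b) gives an even continuous family of real exact frames $V^\circ(\lambda)$, equal to $V_{\sigma_4}$ for $|\lambda|\le\epsilon^2/3$ and to $V_{\sigma_5}$ for $|\lambda|\ge2\epsilon^2/3$.

Under the substitution $\zeta=(1-i\lambda)/(1+i\lambda)$, the matrix $\mathsf Q[V^\circ(\lambda)]$ becomes a real even continuous function on the unit circle. By Fejér's theorem, it is uniformly within $\epsilon$ of a sum $\sum_{|j|\le N}C_j\zeta^j$ with real matrices $C_j$. Put

$$Q(s)=\zeta^{N+1}\sum_{|j|\le N}C_j\zeta^j,\qquad G_1(s)=\frac{\epsilon Q(s)}{s-1},\qquad\zeta=\frac{1-s}{1+s}.$$

Since $Q$ is a polynomial in $\zeta$ with no constant term, $G_1$ is real-rational, stable and strictly proper. The first hypothesis of Lemma 4 holds with $z=\zeta^{N+1}$. The second follows from (14), because $m_\gamma=O(\epsilon^4)$ wherever $V^\circ\ne V_{\sigma_\gamma}$. The controller is therefore $\theta_1$-admissible and satisfies (19).

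Now fix a taper and write $\chi$ for multiplication by $\chi(t/T)$. Regard $H$ as a Fourier multiplier on $L^2(\mathbb R)$. Its convolution kernel decays exponentially and $\chi$ is Lipschitz, so $\|[H,\chi^2]\|\to0$ as $T\to\infty$. For a unit vector $f$, put $\eta^2=1-\|\chi f\|^2$. Then $\|(1-\chi^2)f\|\le\eta$ and, uniformly in $f$,

$$\|H\chi f\|^2-\|\mathcal Hf\|^2=\langle H\chi f,H\chi(1-\chi^2)f\rangle+o(1)\le O(\epsilon^2)\eta+o(1).$$

Together with (19), this gives

$$\langle f,\mathcal Pf\rangle\le(1-\mu)(1-\eta^2)+\tfrac13\|H\chi f\|^2\le1-\mu+\tfrac13\|\mathcal Hf\|^2+O(\epsilon^4)+o(1).$$

Thus $\varphi_{\theta_1}(\mathcal H)-\mathcal P\succeq\frac12\mu I$ for large $T$. Lemma 1(a) and the coherent realisation of Section 2 establish (Y). This proves (a).

*A long path.* For (b), we use a doubling construction of the kind found in Gopalan et al. (2009). For $j=1,\dots,h$, take Boolean variables constrained by three clauses to satisfy $x_{j1}\ge x_{j2}\ge x_{j3}\ge x_{j4}$. Let $t_j\in\{0,\dots,4\}$ be their sum. For $j\ge2$, add the clauses

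$$x_{j1}\vee\neg x_{j-1,1},\qquad\neg x_{j4}\vee\neg x_{j-1,1},\qquad\neg x_{j2}\vee x_{j3}\vee x_{j-1,4}.$$

These say that $t_j\in\{0,4\}$ forces $t_{j-1}=0$, and $t_j=2$ forces $t_{j-1}=4$. The formula is sparse and $\ell\le10h$.

The states $(0,\dots,0,0)$ and $(0,\dots,0,4)$ are connected, by induction on $h$. Raise $t_h$ to 1, follow the path for the lower levels, raise $t_h$ to 3, reverse the lower path, and raise $t_h$ to 4.

Any passage of $t_j$ between 0 and 4 contains two such passages of $t_{j-1}$. Hence every connecting path has at least $2^h$ flips. By (20), $\nu\ge(2^h/\ell-1)/(8\ell)$. By (13), $n=O(h^3\ln^22h)$. Therefore $\nu\ge2^{n^{1/4}}$ for all large $h$. ∎

Theorem 2 does not assert that the controllers in (Y) keep the standard QEF finite. For that functional, our hardness result is Theorem 1.

Let $\theta_*$ be the supremum of those $\theta$ for which an admissible controller exists. In the positive cases $\theta_*\ge\theta_1$, whereas in case (N), $\theta_*\le1$. Thus $\theta_*$ cannot be enclosed in an interval with endpoint ratio below $\theta_1$ in polynomial time, unless $\mathrm P=\mathrm{PSPACE}$.

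Likewise, suppose the existence of an admissible controller were equivalent to solvability of a system of polynomial equations and inequalities, computable from the plant in polynomial time. Riccati equations and linear or bilinear matrix inequalities are of this type. Then the existential theory of the reals would be PSPACE-hard.

## 7. Weak risk sensitivity and a one-mode example

The preceding instances lie close to the admissibility boundary. Far from it, the rate (6) is convex in every dimension.

**Proposition 1.** *On the set of stable strictly proper transfer functions with $\theta\|F\|_\infty^2\le1/8$, the rate (6) is strongly convex in $F$ with respect to the $\mathcal H_2$-norm.*

**Proof.** By scaling, let $\theta=1$. As in Vladimirov, Petersen and James (2019, Theorem 2),

$$-\ln\det D_1=\int_0^1\operatorname{Tr}\mathcal U_t\,dt,\qquad\partial_t\mathcal U_t=\mathcal U_t^2-H^2,\qquad\mathcal U_0=\Phi.$$

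The coefficient of $t^{j-1}$ in $\mathcal U_t$ is a linear combination of words of length $j$ in $\Phi,H$. The sum of the absolute values of its coefficients is at most $u_{j-1}$, where $u(t)=\sum_{j\ge0} u_jt^j=\tan(t+\pi/4)$ solves $u'=u^2+1$, $u(0)=1$.

Put $x=\|F\|^2\le1/8$ at a fixed frequency. The second derivative of the trace of such a word in a direction $F'$ has modulus at most $2j(2j-1)x^{j-1}\|F'\|_{\rm F}^2$. For $j=1$, it equals $2\|F'\|_{\rm F}^2$. The second derivative of $-\ln\det D_1$ is therefore at least

$$\big(4-2u(x)-4xu'(x)\big)\|F'\|_{\rm F}^2\ge0.08\,\|F'\|_{\rm F}^2,$$

since $u(1/8)<1.29$. Integration over frequency completes the proof. ∎

For measurement-based controllers, $F$ depends affinely on $G_1$, so minimisation over this set is a convex problem. Even for small $\theta$, however, the classical finite-order solution need not have an analogue. Consider

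$$dq=-q\,dt+du,\qquad dp=-p\,dt+dv,\qquad dY_1=du-2q\,dt,\qquad Z=q+p+U. \tag{21}$$

The zero controller is $\theta$-admissible for $\theta<1/2$.

**Theorem 3.** *For the plant (21) and any $\theta>0$, every $\theta$-admissible measurement-based controller of finite order can be replaced by another with strictly smaller rate (6).*

**Proof.** We have $(s+1)F=[g\ \ 1]$, where $g=1+(s-1)G_1$ ranges over stable proper real-rational functions with $g(1)=1$. Put $\tilde g(s)=g(-s)$ and

$$w=\frac\theta{1-s^2},\qquad\phi=w(g\tilde g+1),\qquad h=iw(g-\tilde g),\qquad\mathcal D=\cosh h-\phi\,\frac{\sinh h}h.$$

On the imaginary axis, $\mathcal D=D_\theta$. As a function of the independent arguments $g,\tilde g,w$, it is entire and symmetric in $g,\tilde g$. Write $\mathcal D_g$ for its partial derivative in $g$.

Suppose an admissible $g$ cannot be improved. Admissibility is an open condition, so the derivative of (6) vanishes in every direction $\zeta^j$, $j\ge1$, where $\zeta=(1-s)/(1+s)$. By the symmetry $\lambda\mapsto-\lambda$,

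$$\int_{\mathbb R}\zeta^j\,\frac{\mathcal D_g}{\mathcal D}\,d\lambda=0,\qquad j\ge1.$$

Thus $(1-s^2)\mathcal D_g/\mathcal D$, which is a continuous function of $\zeta$ on the unit circle, has no Fourier coefficients of negative index. It extends to a function $\psi$ holomorphic in the right half-plane and continuous up to the boundary. By the reflection principle and the identity theorem,

$$(1-s^2)\mathcal D_g=\psi\,\mathcal D \tag{22}$$

in that half-plane, away from $s=1$ and the poles of $\tilde g$.

If $g\equiv1$, then $\mathcal D=1-2w$ and $\mathcal D_g=-w$. Admissibility requires $\theta<1/2$, and (22) fails at $s=\sqrt{1-2\theta}$.

Otherwise $h$ is a nonzero odd rational function, vanishing at infinity and without imaginary poles. It therefore has a pole $s_0$ in the right half-plane. Now

$$2h\mathcal D=(\phi+h)e^{-h}-(\phi-h)e^h,\qquad\phi\pm h=w(g\mp i)(\tilde g\pm i).$$

The function $e^{2h}(\phi-h)/(\phi+h)$ has an essential singularity at $s_0$ and omits zero in a punctured neighbourhood. By Picard's theorem, it equals one at infinitely many points tending to $s_0$. At all but finitely many of them, $\mathcal D=0$ and

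$$\mathcal D_g=\frac{i(\phi+h)e^{-h}}h\Big(\frac1{g^2+1}-w\Big).$$

By (22), the rational function $w(g^2+1)$ equals one at infinitely many points, and hence identically. This is impossible, since it vanishes at infinity. ∎

## 8. Conclusion

Over linear time-invariant controllers of arbitrary finite order, QEF synthesis has no efficient general solution unless $\mathrm P=\mathrm{NP}$. Its frequency-domain formulation is PSPACE-hard and can require controllers of order $2^{n^{1/4}}$, so no bound polynomial in the plant order is possible. These conclusions cover both measurement-based and coherent controllers. They stem from the dependence of the admissibility condition on the commutators, which has no classical counterpart.

The gap $\theta_1-1$ is very small, and we have not tried to optimise it. We do not know the best polynomial-time approximation factor for $\theta_*$, or whether finiteness of the standard QEF is harder than NP. Time-varying and nonlinear controllers are not covered by our proofs.
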